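# How Many Rounds of Reflection Does One Round of Training Buy?

Claude

*Autonomous unpublished manuscript*

## Abstract

DPSDP (Yuan and Xie, 2025) trains an actor and a critic on one round of critique and revision, then runs them for many rounds. We determine how far this extrapolation can be trusted. Even if the reference model's refinement chain is stationary and reversible, an in-distribution error $\varepsilon$ can cause failure after $O(\log(1/\varepsilon))$ rounds. The sharp horizon is $\Theta(D^{-2}\log(1+D^2/\varepsilon))$, where $D$ measures the mismatch between the critic's and the actor's updates. We then introduce RAR (**R**efine **A**nd **R**edraft), which adds a backward model trained on one-round data. For every refiner, with no assumption on its quality or its dynamics, the error of ideal RAR is completely monotone in the number of rounds. It falls from the arithmetic mean of the per-draft errors to a regularized harmonic mean. Among weightings of drafts by their error, ours is the only nonconstant one that is always monotone. With $N$ training pairs and a realizable model class, the guarantee holds to a fixed tolerance for $\Omega(N)$ rounds, and for all rounds with occasional restarts.

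## 1 Introduction

A language model can spend test-time computation on revising its own answers. In DPSDP (Yuan and Xie, 2025), a critic comments on the latest answer, an actor rewrites it, and the final output is a vote over all the answers. The guarantee proved for DPSDP requires training at every turn that will be deployed.

The practical algorithm, however, trains on a single refinement. Its authors reason that agents who see only the latest answer cannot be affected by a longer test horizon. This removes the shift in context length, but a second shift remains. Training presents the agents with the reference model's first answers, whereas round $t$ presents them with the product of $t-1$ trained revisions. How large can $t$ be before this matters? Can one round of training make every later round help?

Existing theory does not settle these questions. Two-state models assume that correction rates are the same at every round (Yang et al., 2025), which assumes the shift away. Tan and Hong (2025) assume a reversible reference and obtain monotonicity of a KL divergence, rather than of accuracy. Appendix A discusses further work.

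**Contribution.** We prove three things.

1. We find the worst-case horizon of one-round DPSDP up to constants, for references that have no distribution shift of their own (Theorem 1).
2. We show that even exact training can take accuracy from nearly one to nearly zero. Exactly one critic update prevents this on such references, and DPSDP does not use it (Theorem 2).
3. We remove all assumptions on the reference. RAR turns any refiner into a procedure whose error never increases, with no verifier at test time (Theorem 3). We characterize its weighting (Theorem 4) and give finite-sample guarantees (Theorem 5).

The results are theoretical, and we report no language-model experiments.

## 2 Problem Setup and Preliminaries

Fix a problem, finite sets of answers and feedback messages, and a correctness label $r(a)\in\{0,1\}$. A *reference* consists of a first-answer law $\mu>0$, a critic $\pi_c^{\rm ref}(f\mid a)$ and an actor $\pi_a^{\rm ref}(b\mid a,f)$. Let $q(a,f)$ be the probability that this actor's revision is correct.

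Any critic and actor define a refinement kernel
$$K(b\mid a)=\sum_f\pi_c(f\mid a)\,\pi_a(b\mid a,f).$$
Iterating it gives answers $a_0,a_1,\dots$, and we write $\mathrm{err}_t=\Pr(r(a_t)=0)$. We use the squared Hellinger distance $H^2(p,p')=1-\sum\sqrt{pp'}$.

We call a sequence *completely monotone* if, indexed from zero, it is a finite sum $\sum_j c_j\gamma_j^t$ with $c_j\ge0$ and $\gamma_j\in[0,1]$. Such a sequence is nonincreasing and convex.

**The target of DPSDP.** Let $\beta>0$ be the KL coefficient, and set
$$\lambda=\exp(1/\beta),\qquad w=\lambda^r,\qquad Z(q)=1+(\lambda-1)q.$$
DPSDP's regularized objective multiplies each reference policy by $\exp(Q/\beta)$. In one-round training, answers are scored by their correctness. The resulting *target policy* is
$$\nu(a)\propto\mu(a)w(a),\quad \pi_c(f\mid a)\propto\pi_c^{\rm ref}(f\mid a)\,g(q(a,f)),\quad \pi_a(b\mid a,f)=\frac{\pi_a^{\rm ref}(b\mid a,f)\,w(b)}{Z(q(a,f))}.$$
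Here $g$ depends on how feedback is scored. We allow any continuous nondecreasing $g:[0,1]\to(0,\infty)$, and define its *defect* by
$$D=\max_q\log\frac{g(q)}{Z(q)}-\min_q\log\frac{g(q)}{Z(q)}.$$

| Score of feedback | $g(q)$ | $D$ |
|---|---|---|
| Reference actor's value (Yuan and Xie, §3.3) | $\lambda^q$ | $D_\beta$ |
| Trained actor's value (their Algorithm 1) | $\lambda^{\lambda q/Z(q)}$ | $D_\beta$ |
| None (untrained critic) | $1$ | $1/\beta$ |
| Soft value $\beta\log Z(q)$ | $Z(q)$ | $0$ |

Appendix B.6 shows that $0<\log\cosh\frac1{2\beta}\le D_\beta\le\frac1{8\beta^2}$.

**Balanced references.** If the reference's revisions look nothing like its first answers, the second round is already out of distribution. To isolate the shift caused by training, call a reference *balanced* if the matrix $\mu(a)K_{\rm ref}(b\mid a)$ is symmetric and positive semidefinite. Its answers then have law $\mu$ at every round. One example is a model that infers a latent plan from its answer by Bayes' rule and writes a new answer from that plan.

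**Failure time.** Let $K$ be the target's kernel. A policy with kernel $\widehat K$ is *$\varepsilon$-accurate* if its first answer has law $\nu$ and
$$\mathbb E_{a\sim\mu}H^2\big(\widehat K(\cdot\mid a),K(\cdot\mid a)\big)\le\varepsilon .$$
We take the first turn to be exact because an error there is paid only once. Let $L^\star(\varepsilon)$ be the smallest $t$ at which some $\varepsilon$-accurate policy, for some balanced reference, has error more than $1/8$ above its target's.

## 3 The Horizon of DPSDP

**Theorem 1.** *Suppose $\lambda\exp(D)\le\Lambda$ and $0<\varepsilon\le1$. With constants depending only on $\Lambda$,*
$$L^\star(\varepsilon)=\Theta(\ell),\qquad \ell=\frac1{D^2}\log\Big(1+\frac{D^2}{\varepsilon}\Big),$$
*where $\ell=1/\varepsilon$ if $D=0$. In the instance attaining this order, the target has accuracy at least $1/6$ at every round $t\ge1$. With probability at least $0.99$, the $\varepsilon$-accurate policy repeats one wrong answer from round $O(\ell)$ onward.*

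For every fixed $\beta$, DPSDP therefore has horizon $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$. The soft-value critic has horizon $\Theta(1/\varepsilon)$. For $\beta\ge1$ the constants are absolute, and DPSDP's horizon is $\Theta\big(\beta^4\log(1+\beta^{-4}/\varepsilon)\big)$. Voting does not rescue the hard instance, since the repeated answer soon has a majority.

The cause is a drift. When $D>0$, training favors one direction of travel through the answers, although correctness does not improve in that direction. After $t$ rounds the chain reaches answers whose training probability is exponentially small in $t$. This drift can do harm even when $\varepsilon=0$.

**Theorem 2.** *The exact target policy satisfies the following dichotomy.*

*(a) If $D>0$, then for every $\delta>0$ there is a balanced reference, with error at most $\delta$ at every round, whose target has $\mathrm{err}_0,\mathrm{err}_1\le\delta$ and $\lim_t\mathrm{err}_t\ge1-\delta$.*

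*(b) If $D=0$, then on every balanced reference $(\mathrm{err}_t)_{t\ge0}$ is completely monotone, and the law of $a_t$ is at most $\lambda^2\mu$ for all $t$.*

Proofs of all theorems are in Appendix B.

## 4 RAR: Refine And Redraft

### 4.1 Algorithm Development

Changing the critic is not enough for general references, even stationary ones. Let answers be $n$-bit strings, with $n\ge4$, and call a string correct if its last bit is 1. Let $\mu$ be uniform and let there be only one feedback message. The reference actor drops the first bit and appends a fair bit.

For every $g$, the target appends a 1 with probability $\frac12+\kappa=\frac{\lambda}{1+\lambda}$. Let $S$ be the set of strings with at least $(1+\kappa)n/2$ ones. By Hoeffding's inequality, both $\mu(S)$ and $\Pr(a_n\notin S)$ are at most $\varepsilon=\exp(-n\kappa^2/2)$. Modify the target to send all of $S$ to the wrong answer $1^{n-1}0\in S$. This policy is $\varepsilon$-accurate, and it is wrong with probability at least $1-\varepsilon$ from round $n+1=O(\log(1/\varepsilon))$ onward.

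We therefore add a step that returns each revision to the refiner's training distribution. In this section, $\nu$ is **any** law of first answers, which we call *drafts*, and $K$ is **any** refinement kernel. For example, they may be the policies that DPSDP actually learned, errors included. Many problems can be handled together by treating the problem as part of the answer.

Let $e(a)$ be the probability that $K(\cdot\mid a)$ is wrong. For a parameter $\tau>0$, the ideal *redrafter* is
$$B(a\mid b)\ \propto\ \frac{\nu(a)\,K(b\mid a)}{e(a)+\tau}. \tag{1}$$

> **Algorithm 1: RAR**
>
> **Input:** draft law $\nu$, refiner $K$, redrafter $B$, number of rounds $L$.
> 1. Draw $a_0\sim\nu$.
> 2. For $t=1,\dots,L$, draw $b_t\sim K(\cdot\mid a_{t-1})$ and then $a_t\sim B(\cdot\mid b_t)$.
>
> **Output:** $b_L$, or a vote over $b_1,\dots,b_L$.

### 4.2 Algorithm Analysis

Write $E_t=\Pr(r(b_t)=0)$. Then $E_1=\mathbb E_\nu e$ is the usual error after one refinement. Join two drafts if $K$ can send them to a common answer, and let $\mathcal C$ be the set of connected components.

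**Theorem 3.** *For all $\nu$, $K$ and $\tau>0$, the following hold.*

*(a) The sequence $E_1,E_2,\dots$ is completely monotone. Moreover, $E_2<E_1$ unless $e$ is constant on each component.*

*(b) Its limit satisfies*
$$E_\infty+\tau=\sum_{C\in\mathcal C}\nu(C)\,\Big(\mathbb E_\nu\Big[\frac1{e+\tau}\,\Big|\,C\Big]\Big)^{-1}.$$

*(c) If there is one component, then $E_\infty+\tau\le C^\star(\mathbb E_{\nu^\star}e+\tau)$ for every draft law $\nu^\star\le C^\star\nu$.*

*(d) At every round, the law of $a_t$ is at most $(1+1/\tau)\nu$.*

By (a), any error bound for one refinement becomes a bound for every round. Part (c) shows that later rounds can do much better. Suppose that the drafts are connected and that the refiner has error at most $\tau$ on a tenth of them. Then $E_\infty\le19\tau$, although $E_1$ may be near $0.9$.

The proof rests on one identity. RAR is a Gibbs sampler, and (1) makes the density of its starting law, relative to equilibrium, proportional to $e+\tau$. The error curve is therefore an autocovariance sequence, up to a positive affine change. Other weightings lose this property.

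**Theorem 4.** *Let $\psi:[0,1]\to(0,\infty)$ be continuous, and run RAR with $B(a\mid b)\propto\nu(a)\psi(e(a))K(b\mid a)$. Then $E_t$ is nonincreasing on every instance if and only if $\psi$ is constant or $\psi(x)\propto1/(x+\tau)$ for some $\tau>0$. A constant $\psi$ gives $E_t=E_1$ for all $t$.*

### 4.3 Practical Algorithm

The redrafter can be learned without estimating $e$. As in DPSDP's data collection, we sample several responses from the same state and check their correctness.

> **Algorithm 2: Training the redrafter**
>
> **Input:** $\nu$, $K$, $\tau$, a model class $\mathcal B$, a sample size $N$.
> 1. Repeat $N$ times:
>    - Draw a draft $a\sim\nu$.
>    - Draw independent revisions $b\sim K(\cdot\mid a)$ until one is accepted. Always accept a wrong revision, and accept a correct one with probability $\tau/(1+\tau)$.
>    - Record the accepted pair $(a,b)$.
> 2. Choose $\widehat B\in\mathcal B$ to maximize $\sum\log\widehat B(a\mid b)$ over the recorded pairs.
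>
> **Output:** $\widehat B$.

Each pair costs at most $1+1/\tau$ revisions in expectation, and no revision is ever revised again. Notably, the filter favors *failures*.

**Theorem 5.** *Suppose $\mathcal B$ is finite and contains $B$. Put*
$$\Gamma_L=7\sqrt{\frac{(1+1/\tau)\,L\,\log(|\mathcal B|/\delta)}{N}}.$$
*With probability at least $1-\delta$, the following hold for all $L\ge1$.*

*(a) The laws of $(b_1,\dots,b_L)$ under $\widehat B$ and under $B$ are within $\Gamma_L$ in total variation. The same bound thus applies to the errors of individual rounds and of the vote.*

*(b) Replace each redrafting step by a fresh draw from $\nu$, independently with probability $1/L$. Then, for every $t\ge1$, the error at round $t$ is within $\Gamma_L$ of $\mathbb E\,E_{\min(t,G)}$, where $G\ge1$ is geometric with mean $L$. This last quantity is nonincreasing in $t$.*

No concentrability coefficient or mixing time appears.

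## 5 Example and Discussion

**An example.** Take two drafts with $\nu=(0.8,0.2)$ and $e=(0.79,0.01)$. Let the refiner have one correct and one wrong output, and set $\tau=0.01$. Diagonalizing the two-state chain gives $E_t\approx0.081+0.553\cdot0.676^{\,t-1}$.

| Round | 1 | 2 | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| Error (%) | 63.4 | 45.5 | 33.4 | 19.7 | 9.7 | 8.1 |

A vote over independent one-round runs converges to the wrong answer. By the ergodic theorem, a vote over one RAR run converges to the correct answer.

**Training horizon vs. test horizon.** Theorem 1 does not contradict the theorem of Yuan and Xie, which concerns the trained horizon. It shows that their assumptions at that horizon support only logarithmically many rounds. A small modification of our instance satisfies both assumptions, with bounded coverage constants (Appendix B.2). This is a worst-case statement, and it is consistent with the gains they observe over ten rounds.

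**Regularized objective vs. hard labels.** Theorems 1 and 2 concern DPSDP's regularized objective. They do not cover its hard-label DPO surrogate, whose actor loss has no finite minimizer. Theorems 3–5 apply however the refiner was trained.

**Forward iteration vs. redrafting.** RAR costs one extra generation per round, and its error cannot fall below $\min_a e(a)$. Forward iteration can do better on instances where progress continues outside the training distribution. If a revision nearly determines its draft, RAR improves slowly, although it remains monotone.

## 6 Conclusion and Future Research Direction

One round of DPSDP training supports logarithmically many rounds of reflection in the worst case. A backward model trained on one-round data extends any refiner to arbitrary horizons, with an ideal error curve that never rises. It remains to test how well language models learn (1), and how quickly the resulting chain mixes on reasoning tasks.

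## Impact Statement

This work is theoretical. It shows that evaluating a self-correcting system for a few rounds need not certify its behavior over many.

# Appendix

## A Related Work

**Models of self-correction.** Yang et al. (2025) derive a geometric accuracy curve by assuming constant rates of correction and corruption. Theorem 3 produces a mixture of geometric curves by design, without that assumption. Wu et al. (2026) demonstrate empirically that short-horizon training can extrapolate under iterative decoding.

**Detailed balance.** Song et al. (2025) report approximate detailed balance in LLM agents. Our balanced references also require stationarity of the first answer and positive semidefiniteness, as in Bayesian iterated learning (Griffiths and Kalish, 2007).

Tan and Hong (2025) show that an exponential reward tilt preserves reversibility, which is the starting point of Theorem 2(b). The soft value is standard (Levine, 2018). What we add is monotonicity of accuracy, the necessity of the soft value, and the sharp cost of departing from it. Our drift construction is a ratchet in the spirit of Parrondo's games (Harmer and Abbott, 1999). Its absorbing mistake is familiar from imitation learning (Ross and Bagnell, 2010).

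**Backward models.** Bengio et al. (2013) alternate a corruption process with a learned conditional inverse. Yasunaga and Liang (2021) learn a backward model to create training data for program repair. The closest algorithm is that of Uehara et al. (2025), who alternate noising with reward-guided denoising. They prove that the tilted law is preserved when the chain starts from it and the denoiser is soft-optimal. We allow an arbitrary refiner, start out of equilibrium, and prove monotone improvement.

Positivity of the two-block Gibbs operator is due to Liu, Wong and Kong (1994). To our knowledge, the weighting (1), its characterization, and its use for horizon generalization are new. Lemma 2 is a truncated variant of Hellinger subadditivity (see Foster et al., 2024), and the maximum-likelihood step in Theorem 5 is standard.

## B Theoretical Proofs

We use two lemmas, both proved in B.6. Write $\langle u,v\rangle_\xi=\sum_a\xi(a)u(a)v(a)$.

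**Lemma 1.** *Let $T$ be a Markov kernel and $\xi$ a positive measure on a finite set. Suppose the matrix $\xi(a)T(a'\mid a)$ is symmetric and positive semidefinite. Then $(\xi v)T^t=\xi\cdot T^tv$ for every function $v$. Also, $\langle v,T^tv\rangle_\xi$ is completely monotone, with limit $\sum_C\langle v,1_C\rangle_\xi^2/\xi(C)$, where $C$ ranges over the communicating classes.*

**Lemma 2.** *Let $\mathbb P,\widehat{\mathbb P}$ be laws of a finite-valued sequence $X_0,\dots,X_n$ that agree on $X_0$. Let $\Delta_s$ be the squared Hellinger distance between their conditional laws of $X_s$ given the past, and let $S=\sum_s\Delta_s$. For every $\eta\in(0,\infty]$,*
$$\mathrm{TV}(\mathbb P,\widehat{\mathbb P})\le\mathbb P(S>\eta)+7\sqrt{\mathbb E_{\mathbb P}\min(S,\eta)}.$$

### B.1 Proof of Theorem 2(b) and the Lower Bound in Theorem 1

**The soft-value chain.** When $g\propto Z$, the critic's weight cancels the actor's normalizer. The target kernel becomes
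$$K^\circ(b\mid a)=\frac{K_{\rm ref}(b\mid a)\,w(b)}{(K_{\rm ref}w)(a)}.$$
Put $\xi=\mu\,w\,(K_{\rm ref}w)/\mathbb E_\mu w$ and $u=1/w$. The matrix $\xi(a)K^\circ(b\mid a)$ is proportional to $w(a)\mu(a)K_{\rm ref}(b\mid a)w(b)$, so it is symmetric and positive semidefinite.

Since $K^\circ u=1/K_{\rm ref}w$, we have $\nu=\xi\cdot K^\circ u$. By Lemma 1, the law of $a_t$ is
$$\xi\cdot(K^\circ)^{t+1}u\le\xi\le\lambda^2\mu .$$
Moreover,
$$\lambda^{-1}+(1-\lambda^{-1})\,\mathrm{err}_t=\mathbb E\,u(a_t)=\langle u,(K^\circ)^{t+1}u\rangle_\xi .$$
The right side is completely monotone. Subtracting $\lambda^{-1}$ changes only its constant term, which stays nonnegative because $\lim_t\mathrm{err}_t\ge0$. This proves Theorem 2(b).

**Comparison with a general $g$.** The target critic is the soft-value critic tilted by $\varphi=\log(g/Z)$, and the two actors agree. At a fixed answer, let $F(s)$ be the log moment generating function of $\varphi$ under the soft-value critic. The range of $\varphi$ has length at most $D$, so $F''\le D^2/4$. The KL divergence of the target critic from the soft-value critic is therefore
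$$F'(1)-F(1)=\int_0^1sF''(s)\,ds\le D^2/8 .$$
Let $\mathbb P,\mathbb P^\circ,\widehat{\mathbb P}$ be the laws of $(a_0,\dots,a_L)$ under $K,K^\circ,\widehat K$. Data processing and the chain rule give $\mathrm{KL}(\mathbb P\|\mathbb P^\circ)\le LD^2/8$.

Let $S=\sum_{t<L}H^2(\widehat K(\cdot\mid a_t),K(\cdot\mid a_t))$ and $A=\{S>2^{-14}\}$. By Theorem 2(b) and Markov's inequality, $\mathbb P^\circ(A)\le2^{14}\lambda^2L\varepsilon$. Suppose that
$$2^{30}\lambda^2\varepsilon L\exp(2LD^2)\le1. \tag{2}$$
Then $\log(1/\mathbb P^\circ(A))\ge16(\log2+LD^2/8)$. Data processing for the event $A$ gives
$$\mathrm{KL}(\mathbb P\|\mathbb P^\circ)\ge\mathbb P(A)\log\frac1{\mathbb P^\circ(A)}-\log2,$$
so $\mathbb P(A)\le1/16$. Lemma 2 now yields $\mathrm{TV}(\mathbb P,\widehat{\mathbb P})\le\frac1{16}+\frac7{128}<\frac18$.

Finally, (2) holds for every $L\le2^{-30}\lambda^{-2}\ell$. For $D=0$ this is immediate. For $D>0$, concavity of the logarithm gives
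$$4LD^2\le\log\big(1+2^{-28}\lambda^{-2}D^2/\varepsilon\big).$$
Then (2) follows from $y\exp(2y)\le(\exp(4y)-1)/4$ with $y=LD^2$. Hence $L^\star(\varepsilon)>2^{-30}\lambda^{-2}\ell$. ∎

### B.2 Proof of the Upper Bound in Theorem 1 and of Theorem 2(a)

Constants depend only on $\Lambda$ unless stated otherwise. Note that $g(1)/g(0)\le\lambda\exp(D)\le\Lambda$.

**The reference.** Put $h=g/Z$, $d=\min(D/3,1)$ and $\rho=\exp(-d/2)$, so that $d=\Theta(D)$. Some value of $\log h$ differs from $\log h(1/2)$ by at least $D/2$. By continuity there are $q_+,q_-\in(0,1)$, one of them equal to $1/2$, with
$$h(q_+)=\exp(d)\,h(q_-).$$
Write $q_\pm(1)=q_\pm$ and $q_\pm(0)=1-q_\pm$.

There are *plans* $z=0,\dots,n$. A feedback message consists of a plan and an option. The reference actor responds as follows, where the answer $(k,i)$ has correctness $i\in\{0,1\}$.

| Feedback | Weight | Actor's answer |
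|---|---|---|
| $(z,-)$ | $\rho^z$ | $(z,i)$ with probability $q_-(i)$ |
| $(z,+)$ | $\rho^z$ | $(z+1,i)$ with probability $q_+(i)$ |
| $(0,\top)$ | $M_\top$ | a correct answer $\top$ |
| $(n,\bot)$ | $M_\bot\rho^n$ | a wrong answer $\bot$ |

A row of weight zero is omitted. To sample $\mu$, draw a message in proportion to its weight and let the actor answer. Given an answer, the reference critic draws a plan from its posterior in this experiment. It then draws a fresh option within that plan, in proportion to weight.

Two successive answers are thus independent and identically distributed given the plan. Their joint law is a mixture of rank-one positive semidefinite matrices, so the reference is balanced.

**The trained chain.** The target critic multiplies the posterior of plan $z$ by the weighted average of $g$ over the options of $z$. Any two of these averages are within a factor $\Lambda$. They are equal for *ordinary* plans, meaning those without $\top$ or $\bot$. Within a plan, the target critic chooses an option in proportion to its weight times $g(q)$.

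For $1\le k\le n$, the answer $(k,i)$ comes only from plans $k-1$ and $k$, with reference posterior odds $q_+(i):\rho q_-(i)$. Every other answer determines its plan. The successive plans therefore form a birth–death chain. Let $U_z$ and $V_z$ be its probabilities of moving up and down from $z$.

If $z$ and $z+1$ are both ordinary, then
$$U_z=p_+:=\frac{\rho\,h(q_+)\,W}{g(q_+)+g(q_-)},\qquad V_{z+1}=p_-:=\frac{h(q_-)\,W}{g(q_+)+g(q_-)},$$
where
$$W=\sum_{i=0}^1\frac{\lambda^i\,q_+(i)\,q_-(i)}{q_+(i)+\rho\,q_-(i)}.$$
Since one of $q_\pm$ is $1/2$, we have $W\ge1/3$. Consequently
$$p_\pm=\Theta(1),\qquad p_-/p_+=\rho. \tag{3}$$
When $D>0$, the trained chain drifts upward, although the reference weights decay in that direction.

Near the ends, the posterior changes by a bounded factor. Also, the probabilities of the options $\pm$ in an end plan are multiplied by $\Theta(1/(1+M))$, where $M$ is that plan's parameter. Hence, for $n\ge2$,
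$$V_1,\,U_{n-1}=\Theta(1),\qquad U_0=\Theta\Big(\frac1{1+M_\top}\Big),\qquad V_n=\Theta\Big(\frac1{1+M_\bot}\Big). \tag{4}$$

**Upper bound in Theorem 1.** Take $M_\top=0$ and $M_\bot\le1$. Because $g$ is nondecreasing, the option with success probability $\max(q_+,q_-)\ge1/2$ is chosen with probability at least $1/3$. Training the actor only raises its success probability. The target's accuracy is therefore at least $1/6$ at every round $t\ge1$.

Let the learned policy equal the target, except that its critic always sends $(n,\bot)$ on seeing $\bot$. This policy is $\mu(\bot)$-accurate, and $\bot$ is absorbing. By Markov's inequality and $\frac16-\frac1{100}>\frac18$, it suffices to arrange that $\mu(\bot)\le\varepsilon$ and that the expected time to reach $\bot$ is $O(\ell)$.

*Case $\varepsilon>d^2$.* Take $n=0$ and $M_\bot=\varepsilon$. Then $\mu(\bot)\le\varepsilon$, and each round produces $\bot$ with probability at least $\varepsilon/(3\Lambda)$. Since $D^2/\varepsilon=O(1)$, we have $\ell=\Theta(1/\varepsilon)$, as required.

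*Case $\varepsilon\le d^2$.* Take $M_\bot=d$ and $n=\lceil(2/d)(1+\log(d^2/\varepsilon))\rceil$. Then $\rho^n\le\exp(-1)\,\varepsilon/d^2$. The total weight is at least $2(1-\rho^{n+1})/(1-\rho)\ge1/d$, so $\mu(\bot)\le d^2\rho^n\le\varepsilon$.

Count the production of $\bot$ as a step up from plan $n$, so that $U_n\ge d/(3\Lambda)$. The expected passage time $\theta_z$ from $z$ to $z+1$ satisfies
$$\theta_z=\frac{1+V_z\theta_{z-1}}{U_z},\qquad V_0=0 .$$
By (3), $\theta_z\le1/(p_+(1-\rho))=O(1/d)$ for $z\le n-2$. By (4), $\theta_{n-1}=O(1/d)$, and then $\theta_n=O(1/d^2)$. The total is $O(n/d+1/d^2)=O(\ell)$. ∎

**The assumptions of Yuan and Xie.** Fix $\beta$, take $g(q)=\lambda^q$, and use the second case. Let the learned critic, on seeing $\bot$, follow the target with probability $\varepsilon$.

- Its log-ratio errors occur only at $\bot$ and have size $O(\log(1/\varepsilon))$. Their in-distribution learning assumption, with their estimated $Q$-values, holds with $\varepsilon_{\rm stat}=O(\varepsilon\log^2(1/\varepsilon))$.
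- An optimal policy is obtained by conditioning the reference actor on correctness wherever possible, and the reference critic on not sending $(n,\bot)$. This policy, the target and the learned policy all have action ratios to the reference bounded in terms of $\beta$. Their coverage assumption therefore holds for this class at the training horizon.

The modification affects the first $t$ rounds with probability at most $t\varepsilon$. For small $\varepsilon$, failure still occurs at round $O(\log(1/\varepsilon_{\rm stat}))$.

**Theorem 2(a).** Constants may now also depend on $d>0$. Take $M_\top=M_\bot=M\ge1$ and $n\ge3$, and put $\zeta=\rho^n+1/M$. The reference error is at most $1-\mu(\top)=O(\zeta)$ at every round. The target law of $(a_0,a_1)$ has density at most $\lambda^2\Lambda$ relative to the reference law, so $\mathrm{err}_0,\mathrm{err}_1=O(\zeta)$.

The chain of plans is irreducible and aperiodic. Its stationary law $s$ obeys $s_{z+1}/s_z=U_z/V_{z+1}$. By (3) and (4),
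$$s_0=\Theta(Ms_1),\qquad s_z=\rho^{1-z}s_1\quad(1\le z<n),\qquad s_n=\Theta(Ms_{n-1}).$$
Hence $1-s_n=O(\zeta)$. Plan $n$ produces $\bot$ with probability $1-O(1/M)$, so $\lim_t\mathrm{err}_t=1-O(\zeta)$. Taking $n$ and $M$ large completes the proof. ∎

### B.3 Proof of Theorem 3

On the support of $\nu$, put $v=e+\tau$ and $\xi=\nu/v$. Let $m(b)=\sum_a\xi(a)K(b\mid a)$. Then (1) reads $B(a\mid b)=\xi(a)K(b\mid a)/m(b)$. The drafts follow the kernel $T=KB$, and
$$\xi(a)T(a'\mid a)=\sum_{b:\,m(b)>0}\frac{\xi(a)K(b\mid a)\;\xi(a')K(b\mid a')}{m(b)}. \tag{5}$$
This matrix is symmetric and positive semidefinite, and the communicating classes of $T$ are the components in $\mathcal C$.

Since $\nu=\xi v$, Lemma 1 shows that the law of $a_t$ is
$$\xi\cdot T^tv\le(1+\tau)\,\xi\le(1+1/\tau)\,\nu. \tag{6}$$
This is (d). It also gives
$$E_t+\tau=\mathbb E\,v(a_{t-1})=\langle v,T^{t-1}v\rangle_\xi .$$
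Lemma 1 and $E_\infty\ge0$ imply that $E_t$ is completely monotone. The difference $E_1-E_2=\langle v,(I-T)v\rangle_\xi$ vanishes only if $v$ is constant on each class. This proves (a).

Part (b) is the limit in Lemma 1, because $\langle v,1_C\rangle_\xi=\nu(C)$ and $\xi(C)=\nu(C)\,\mathbb E_\nu[1/v\mid C]$. For (c), Jensen's inequality gives
$$\mathbb E_\nu\frac1v\ \ge\ \frac1{C^\star}\,\mathbb E_{\nu^\star}\frac1v\ \ge\ \frac1{C^\star\,\mathbb E_{\nu^\star}v}. \qquad∎$$

### B.4 Proof of Theorem 4

Put $\varphi=1/\psi$ and $\xi=\nu\,\psi(e)$. Equation (5) still holds, so
$$E_t=\langle\varphi(e),T^{t-1}e\rangle_\xi .$$
This is constant in $t$ if $\varphi$ is constant. Together with Theorem 3, that proves sufficiency.

For necessity, fix $0<e_1<e_2<e_3<1$ and $s\in(0,1)$. Take three drafts with these errors, and choose $\nu$ so that $\xi\propto(s,1,1-s)$. There are two pairs of outputs, each with one correct and one wrong answer. Drafts 1 and 3 always use the first pair. Draft 2 uses the first pair with probability $\kappa$ and the second pair otherwise. Within a pair, draft $j$ gives the wrong answer with probability $e_j$.

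The operator $T$ is continuous in $\kappa$ near zero. At $\kappa=0$ it has eigenvalue 1 with multiplicity two, and its third eigenvalue is smaller. For small $\kappa>0$ it is irreducible, so its second eigenvalue is simple and lies in $(0,1)$. The corresponding eigenvector is orthogonal to constants. Its direction therefore converges to that of $(-1,1,-1)$ as $\kappa\to0$.

Define
$$A(s)=e_2-se_1-(1-s)e_3,\qquad A_\varphi(s)=\varphi(e_2)-s\varphi(e_1)-(1-s)\varphi(e_3).$$
Suppose $A(s)A_\varphi(s)<0$. For small $\kappa$, the slowest decaying term in the spectral expansion of $E_t-E_\infty$ then has a negative coefficient. Thus $E_t<E_\infty$ for large $t$, which is impossible for a nonincreasing sequence.

Hence $A(s)A_\varphi(s)\ge0$ for all $s\in(0,1)$. The function $A$ changes sign in this interval, so $A_\varphi$ vanishes where $A$ does. This says that the three points $(e_j,\varphi(e_j))$ are collinear. Since the errors were arbitrary, $\varphi$ is affine.

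Now $A_\varphi$ equals $A$ times the slope of $\varphi$, so the slope is nonnegative. Since $\varphi(0)>0$, either $\varphi$ is constant or $\varphi(x)\propto x+\tau$ with $\tau>0$. ∎

### B.5 Proof of Theorem 5

Use the notation of B.3, and let $u(b)=1-r(b)+\tau$, so that $Ku=v$. Algorithm 2 accepts $b$ with probability $u(b)/(1+\tau)$. A recorded pair therefore has law
$$\nu(a)K(b\mid a)\,\frac{u(b)}{v(a)}=p(b)\,B(a\mid b),\qquad p(b):=u(b)m(b)\ge\tau\,m(b).$$
By (6), the ideal law of each $b_t$ is at most $(1+\tau)m\le(1+1/\tau)p$.

For $B'\in\mathcal B$, let $\varepsilon(B')=\mathbb E_{b\sim p}H^2(B'(\cdot\mid b),B(\cdot\mid b))$. The square root of the sample likelihood ratio of $B'$ to $B$ has mean $(1-\varepsilon(B'))^N$. So the likelihood of $B'$ is at least that of $B$ with probability at most $\exp(-N\varepsilon(B'))$. By a union bound, with probability at least $1-\delta$,
$$\varepsilon(\widehat B)\le\frac{\log(|\mathcal B|/\delta)}N .$$

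Apply Lemma 2 with $\eta=\infty$ to $(a_0,b_1,a_1,\dots,b_L)$, taking $\mathbb P$ to be the ideal law. Only the redrafting steps contribute to $S$, and each contributes at most $(1+1/\tau)\,\varepsilon(\widehat B)$ in expectation. This proves (a).

For (b), let $J$ be the number of refinements since the last fresh draft, counted at round $t$. It has the law of $\min(t,G)$ and depends only on the restart coins. Given $J$, the error is within $\Gamma_J$ of $E_J$ by (a). Jensen's inequality gives $\mathbb E\,\Gamma_J\le\Gamma_L$. Monotonicity in $t$ follows from Theorem 3(a). ∎

### B.6 Proofs for Supporting Lemmas

**Proof of Lemma 1.** Symmetry gives $\sum_a\xi(a)v(a)T(a'\mid a)=\xi(a')(Tv)(a')$, and the first claim follows by induction.

On $L^2(\xi)$, the operator $T$ is self-adjoint with eigenvalues $\gamma_j\in[0,1]$. In an orthonormal eigenbasis $(\chi_j)$,
$$\langle v,T^tv\rangle_\xi=\sum_j\langle v,\chi_j\rangle_\xi^2\,\gamma_j^t .$$
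The eigenspace for 1 is spanned by the indicators of the communicating classes, which gives the limit. ∎

**Proof of Lemma 2.** All expectations are under $\mathbb P$. The indicator $I_s=1\{\Delta_1+\dots+\Delta_s\le\eta\}$ is determined before step $s$. Let $p_s,\widehat p_s$ be the two conditional probabilities of the realized $X_s$, and put
$$Y_s=I_s\big(\sqrt{\widehat p_s/p_s}-1\big),\qquad R_s=\prod_{j\le s}(1+Y_j),\qquad \bar S=\mathbb E\min(S,\eta).$$
Given the past, $Y_s$ has mean $-I_s\Delta_s$ and second moment at most $2I_s\Delta_s$. Also $\mathbb E\sum_sI_s\Delta_s\le\bar S$.

Let $\sigma$ be the first time that $R_s\ge2$, or $n$ if there is none. Then
$$R_\sigma-1=\sum_{s\le\sigma}R_{s-1}Y_s,$$
with $0\le R_{s-1}<2$ in each term. The predictable part of this sum has $L^1$ norm at most $2\bar S$. Its martingale part has second moment at most $8\bar S$. Since $(1-R_n)_+\le|R_\sigma-1|$, we get $\mathbb E(1-R_n)_+\le2\bar S+\sqrt{8\bar S}$.

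On $\{S\le\eta\}$ we have $R_n^2=\widehat{\mathbb P}/\mathbb P$. Using $(1-x^2)_+\le2(1-x)_+$ for $x\ge0$,
$$\mathrm{TV}(\mathbb P,\widehat{\mathbb P})=\mathbb E\big(1-\widehat{\mathbb P}/\mathbb P\big)_+\le\mathbb P(S>\eta)+4\bar S+4\sqrt{2\bar S}.$$
If $\bar S\le1/49$, the last two terms sum to at most $7\sqrt{\bar S}$. Otherwise the claim is trivial. ∎

**The defect of DPSDP.** Let $\bar q=\lambda q/Z(q)$, and let $\mathrm{kl}$ be the Bernoulli KL divergence. For the first two rows of the table in Section 2, $\log(g/Z)$ equals $-\mathrm{kl}(q,\bar q)$ and $\mathrm{kl}(\bar q,q)$, respectively. Both vanish at $q\in\{0,1\}$. The substitution $q\mapsto1-\bar q$ exchanges the two divergences, so both defects equal
$$D_\beta=\max_q\big[\log Z(q)-q/\beta\big].$$
Evaluating at $q=1/2$ gives $D_\beta\ge\log\cosh\frac1{2\beta}$. Hoeffding's lemma gives $D_\beta\le\frac1{8\beta^2}$. ∎
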